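\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mfree}{m_{\mathrm{free}}}
\newcommand{\mboxed}{m_{\mathrm{box}}}

\begin{document}
\title{The price of projection in uncertainty quantification for minimum cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimum $s,t$-cut problem on a graph with $M$ edges whose capacities depend affinely on $d$ independent uncertain parameters. McMeel and Parpas proposed to expand the minimiser of the Lov\'asz extension in a truncated basis, and to find the coefficients by subgradient descent while keeping the expansion inside the unit box. We ask how many basis functions are needed, and how many of them are due to the box. Without the box, polynomial chaos of total degree $O(\eps^{-1}\log(M/\eps))$ gives cuts within a factor $1+\eps$ of optimal in expectation, on every graph and for every $d$. The size of this basis is optimal among all bases, up to a constant in the exponent. With the box, every basis needs $\exp(M^{1/2-\gamma})$ functions, for any $\gamma>0$ and a constant $\eps$ depending on $\gamma$. This happens already on paths for which $\exp(O(\log^2M))$ unconstrained functions suffice, and on paths the exponent $1/2$ is sharp.
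\end{abstract}

\section{Introduction}
When the data of an optimisation problem depend on an uncertain parameter $\theta\in\mathbb{R}^d$ with law $\pi$, the solution is a function $x^*(\theta)$. A chaos expansion method looks for an approximation $x(\theta)=\sum_{i\le m}u_iB_i(\theta)$, and so treats all values of $\theta$ in a single run.

McMeel and Parpas \cite{MP22} brought this method to discrete problems. For a minimum $s,t$-cut with capacities $w_e(\theta)$, one minimises the expectation of the Lov\'asz extension
\begin{equation}\label{eq:f}
f(x,\theta)=\sum_{e=uv}w_e(\theta)\,|x_u-x_v|,\qquad x_s=1,\quad x_t=0,
\end{equation}
subject to $0\le x_v(\theta)\le1$ for all $v$ and $\theta$. They identify the projection onto this box as the main computational obstacle. For $d=1$ they make it trivial by moving to a piecewise constant basis. Their test problem is a path with three edges, and the following is a larger relative of it.

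\begin{example}\label{ex:path}
Take a path from $s$ to $t$ with $M$ edges. Give edge $j$ its own $r$ parameters in $[-1,1]$, with $r$ of order $\log M$, and the capacity
\[
w_j(\theta)=1-\frac1{2r}\sum_{l=1}^r\theta_{jl}.
\]
Equivalently, replace each edge by $r$ parallel edges with i.i.d.\ capacities. We would like an expansion that finds a nearly cheapest place to cut the path.
\end{example}

There is a simple alternative to projecting. The function \eqref{eq:f} is convex outside the box as well, and any point can be rounded to a cut without loss. For one fixed $\theta$ it therefore makes no difference whether the box is imposed. Once $x(\cdot)$ is confined to a truncated basis, the two problems are no longer the same. Our question is this: \emph{how many basis functions does each of them need?}

\subsection{Our Contributions}
We measure accuracy by the expected capacity of the cut, relative to the expected minimum. We show the following.
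\begin{itemize}
\item Without the box, total degree $O(\eps^{-1}\log(M/\eps))$ suffices on every graph, whatever the value of $d$ (Theorem \ref{thm:upper}). Subgradient descent with no projection finds such an expansion (Corollary \ref{cor:sgd}). An additive version holds for general submodular functions (Corollary \ref{cor:sub}).
\item No basis does substantially better. For Rademacher parameters the least number of basis functions is $(d/\ell)^{\Theta(\ell)}$ with $\ell=\eps^{-1}\log M$. For uniform and symmetric Beta parameters the same holds at each fixed small $\eps$ (Theorem \ref{thm:free}).
\item With the box, every basis needs $\exp(M^{1/2-\gamma})$ functions at a constant accuracy $\eps(\gamma)$ (Theorem \ref{thm:box}). In Example \ref{ex:path} this remains true if the chaos terms are selected with full knowledge of the instance (Corollary \ref{cor:sparse}).
\item On paths the exponent $1/2$ cannot be improved (Theorem \ref{thm:boxupper}).
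\end{itemize}
For $d$ of order $M\log M$, the box thus raises the number of basis functions from $\exp(\Theta(\log^2M))$ to at least $\exp(M^{1/2-\gamma})$. A faster projection routine would not help, since the set being projected onto contains no accurate solution.

\subsection{Previous Work}
Chaos expansions of a minimiser are analysed in \cite{CFGS} for stochastic approximation, in \cite{MP21,DGG} for smooth strongly convex problems, and in \cite{MP22} for nonsmooth ones. Their guarantees rest on how well the basis approximates $x^*$. For minimum cuts, \cite{MP22} gives an explicit rate only when $d=1$. We will see that $x^*$ can be far from every polynomial of degree below $\sqrt M/2$, so our upper bound cannot be obtained by approximating $x^*$. The dimension-free rates known for elliptic equations with affine coefficients \cite{CDS} use smoothness in $\theta$ and summability of the parameters' effects. Here $x^*$ is discontinuous and all parameters may matter equally.

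Pointwise constraints on polynomials are standard for decision rules in stochastic programming \cite{BK}. They are also studied in bound-preserving approximation, where \cite{CXZ} gives high-dimensional algorithms. In the uniform norm they are cheap: Despr\'es \cite{Des} and Kirby and Shapero \cite{KS} show that imposing bounds at most doubles the error. Our results show that the position is very different for an expected cost. We know of no earlier bounds of either kind on the basis size for minimum cuts with many parameters.

Several of our tools are borrowed. Smoothing with a noise operator before truncating comes from learning theory \cite{FKV,DK}. Example \ref{ex:path} is a version of the tribes function \cite{BL}, and Lemma \ref{lem:parity} adapts the classical quadratic-size formula for parity. Widths of Walsh systems in norms weaker than $L^2$ are studied in \cite{Mal}. Obtaining a square-root degree bound from Markov's inequality is due to Nisan and Szegedy \cite{NS}. Passing from degree to rank through the trace norm follows Razborov \cite{Raz} and Sherstov \cite{She}. Those three works approximate a prescribed function at every input, whereas here only an average cost is controlled and no target function is prescribed.

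\section{Preliminaries}
In this section we state the problem and record three basic facts. Logarithms are natural unless a base is shown.

\begin{assumption}
We have $\pi=\nu^{\otimes d}$. The law $\nu$ is either Rademacher (uniform on $\{-1,1\}$), or has density proportional to $(1-z^2)^\beta$ on $[-1,1]$ for some $\beta>-1$.
\end{assumption}

Let $B_\alpha$ be the tensor-product orthonormal polynomials of $\pi$. These include the Walsh, Legendre and Chebyshev bases. The space $\mathcal P_n$ spanned by those of total degree $|\alpha|\le n$ has dimension at most $\binom{d+n}{n}$.

\begin{definition}[UQ Cut Problem]
A \emph{network} is a connected undirected multigraph with terminals $s\ne t$ and capacities
\[
w_e(\theta)=\bar w_e+\sum_{i=1}^dw_{ei}\theta_i,\qquad \bar w_e>0,\qquad\sum_{i=1}^d|w_{ei}|\le\frac{\bar w_e}2 .
\]
Write $f^*(\theta)$ for the minimum cut value. A \emph{rule} in a subspace $U\subseteq L^2_\pi$ is a family of functions $x_v\in U$, one for each vertex, with $x_s\equiv1$ and $x_t\equiv0$. It is \emph{$\eps$-accurate} if
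\[
\E_\pi f(x(\theta),\theta)\le(1+\eps)\,\E_\pi f^*(\theta),
\]
and it is \emph{boxed} if $0\le x_v\le1$ almost surely for every $v$.
\end{definition}

\begin{definition}
We write $\mfree(M,d,\eps)$ for the least dimension of a subspace in which every network with at most $M$ edges has an $\eps$-accurate rule. Requiring the rule to be boxed defines $\mboxed(M,d,\eps)$.
\end{definition}

Throughout, $0<\eps\le1/2$. The first fact says that an $\eps$-accurate rule, boxed or not, yields actual cuts of expected capacity at most $(1+\eps)\E_\pi f^*$.

\begin{lemma}[Rounding]\label{lem:round}
For every real vector $x$, the sum in \eqref{eq:f} is at least $|x_s-x_t|f^*(\theta)$. If $x_s=1$ and $x_t=0$, then one of the cuts $X_\phi=\{v:x_v\ge\phi\}$ with $0<\phi\le1$ has capacity at most $f(x,\theta)$.
\end{lemma}
\begin{proof}
The sum equals the integral over $\phi\in\mathbb R$ of the capacity of $X_\phi$. For $\phi$ strictly between $x_s$ and $x_t$, this set separates the terminals.
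\end{proof}

\begin{lemma}[Smoothing]\label{lem:smooth}
For $0<\rho<1$ there is an exchangeable pair $(\theta,\theta')$ with marginals $\pi$ such that the operator $\mathcal Tg(\theta)=\E[g(\theta')\mid\theta]$ satisfies $\mathcal TB_\alpha=\rho_\alpha B_\alpha$ with $0\le\rho_\alpha\le\rho^{|\alpha|}$. Moreover $\E[\theta\mid\theta']=\rho\theta'$.
\end{lemma}
\begin{proof}
Treat the coordinates independently. In the Rademacher case, flip each with probability $(1-\rho)/2$. Otherwise use the Jacobi semigroup, with generator $(1-z^2)\partial^2-(2\beta+2)z\partial$, at time $\log(1/\rho)/(2\beta+2)$. This is a Markov semigroup reversible for $\nu$, and its generator has eigenvalue $-k(k+2\beta+1)$ on the orthogonal polynomial of degree $k$ \cite[\S2.7]{BGL}. Finally $k(k+2\beta+1)\ge k(2\beta+2)$, with equality at $k=1$.
\end{proof}

Both of our lower bounds use networks built in series. The third fact says that an accurate rule places little of its variation on expensive blocks.

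\begin{lemma}[Series networks]\label{lem:series}
Suppose a network consists of blocks in series, where block $j$ joins $v_{j-1}$ to $v_j$ and has minimum cut value $W_j$. Fix $\theta$ and $x$ with $x_s=1$, $x_t=0$, and define the \emph{drops} $p_j=x_{v_{j-1}}-x_{v_j}$. Then $\sum_jp_j=1$ and $f\ge\sum_jW_j|p_j|$. For all $\omega\in\mathbb R$ and $0<\Delta\le f^*$,
\[
\sum_{j:\,W_j\ge\omega+\Delta}|p_j|\le\one\{f^*>\omega\}+\frac{f-f^*}{\Delta}.
\]
\end{lemma}
\begin{proof}
The drops telescope, and Lemma \ref{lem:round} applied to each block gives the bound on $f$. Note that $f^*=\min_jW_j$ and $\sum_j|p_j|\ge1$. If $f^*\le\omega$, use $f-f^*\ge\sum_j(W_j-f^*)|p_j|$. If $f^*>\omega$, use $\sum_j|p_j|\le f/f^*\le1+(f-f^*)/\Delta$.
\end{proof}

\section{Algorithm Formulation}\label{sec:alg}
Algorithm \ref{alg} is the averaged subgradient routine used in \cite{MP22}, with the projection left out. It has one preprocessing step. Let $\lambda=f^*(0)$, so that $\lambda/2\le f^*(\theta)\le3\lambda/2$. An edge with $\bar w_e>3\lambda$ never lies in a minimum cut, so contracting all such edges does not change $f^*$. Afterwards
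\begin{equation}\label{eq:total}
\sum_ew_e(\theta)\le\tfrac92M\lambda\le9Mf^*(\theta).
\end{equation}

\begin{algorithm}[h]
\caption{Unprojected chaos subgradient method}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: A network, a degree $n$, a number of iterations $T$, a step size $\eta$.
\STATE \textbf{Output}: A rule in $\mathcal P_n$.
\STATE Contract the edges with $\bar w_e>3\lambda$, and set $u^1=0$.
\FOR{$k=1,\dots,T$}
\STATE Draw $\theta\sim\pi$, and set $x_v=\sum_{|\alpha|\le n}u^k_{v\alpha}B_\alpha(\theta)$ for $v\ne s,t$.
\STATE Compute a subgradient $g$ of $f(\cdot,\theta)$ at $x$.
\STATE Set $u^{k+1}_{v\alpha}=u^k_{v\alpha}-\eta\,g_vB_\alpha(\theta)$.
\ENDFOR
\RETURN the rule with coefficients $T^{-1}\sum_{k\le T}u^k$.
\end{algorithmic}
\end{algorithm}

To obtain a cut for a given $\theta$, we evaluate the rule and apply Lemma \ref{lem:round}.

\section{Generic Convergence without Projections}
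We first bound the loss from truncating at degree $n$, and deduce a rate for Algorithm \ref{alg}. We then show that no other basis is much smaller.

\subsection{Convergence of the Truncated Optimum}
\begin{theorem}\label{thm:upper}
Let $n\ge\eps^{-1}\log(144M/\eps^2)$. Every network with at most $M$ edges has an $\eps$-accurate rule $z$ in $\mathcal P_n$, with $\E_\pi z_v^2\le1$ for all $v$.
\end{theorem}
\begin{proof}
Let $x^*(\theta)$ be the indicator of the source side of a minimum cut, with ties broken by a fixed order. Put $\bar f=\E_\pi f^*$ and $\rho=1-\eps/2$. Let $y=\mathcal Tx^*$, and let $z$ be the coordinatewise orthogonal projection of $y$ onto $\mathcal P_n$. Both operations fix constants and contract $L^2_\pi$. Hence $z$ is a rule and satisfies the norm bound.

As $f$ is convex in $x$ and affine in $\theta$, Lemma \ref{lem:smooth} gives
\[
\E f(y(\theta),\theta)\le\E f(x^*(\theta'),\theta)=\E f(x^*(\theta'),\rho\theta')\le(1+\eps/2)\bar f.
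\]
The last step uses $w_e(\rho\theta')=\rho w_e(\theta')+(1-\rho)\bar w_e\le(2-\rho)w_e(\theta')$.

Next, let $q_e$ be the probability that $x^*$ cuts the edge $e=uv$, so that $\E(x^*_u-x^*_v)^2=q_e$. By Lemma \ref{lem:smooth}, the $L^2_\pi$ distance between $y_u-y_v$ and $z_u-z_v$ is at most $\rho^n\sqrt{q_e}$. We have $\sum_e\bar w_eq_e\le2\bar f$. Also $f^*\le3\bar f$ everywhere, so $q_e>0$ implies $\bar w_e\le6\bar f$. By Cauchy--Schwarz,
\[
\E\big[f(z,\theta)-f(y,\theta)\big]\le\tfrac32\rho^n\sum_e\bar w_e\sqrt{q_e}\le\tfrac32\rho^n\sqrt{6M\bar f\cdot2\bar f}\le6\sqrt M\,e^{-\eps n/2}\bar f.
\]
By the choice of $n$, this is at most $\eps\bar f/2$.
\end{proof}

The same argument covers other submodular functions once the box is replaced by an exact penalty. Write $[x]$ for $x$ clipped coordinatewise to $[0,1]$, and $F^L$ for the Lov\'asz extension of $F$ \cite{Fuj}.

\begin{corollary}\label{cor:sub}
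For $\theta\in[-1,1]^d$, let $F(\cdot,\theta)$ be submodular on $N$ elements, with $F(\emptyset,\theta)=0$, $|F|\le1$, and $F$ affine in $\theta$. Then
\[
\tilde f(x,\theta)=F^L([x],\theta)+2\|x-[x]\|_1
\]
is convex in $x\in\mathbb R^N$. For $n\ge4\eps^{-1}\log(4N/\eps)$, some $z\in\mathcal P_n^N$ satisfies $\E_\pi\tilde f(z,\theta)\le\E_\pi\min_XF(X,\theta)+\eps$.
\end{corollary}
\begin{proof}
On the box, $F^L$ is convex. It is $2$-Lipschitz for $\|\cdot\|_1$, since its partial derivatives are differences of two values of $F$. For $y$ in the box we have $\|x-y\|_1=\|x-[x]\|_1+\|[x]-y\|_1$. Hence $\tilde f(x,\theta)$ is the minimum of $F^L(y,\theta)+2\|x-y\|_1$ over such $y$, and it is convex and $2$-Lipschitz. Now repeat the previous proof with $\rho=1-\eps/4$. Smoothing costs at most $2(1-\rho)=\eps/2$, and truncation at most $2N\rho^n\le\eps/2$.
\end{proof}

\subsection{Convergence Rate of the Algorithm}
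\begin{corollary}\label{cor:sgd}
Take $n$ as in Theorem \ref{thm:upper} and $m=\dim\mathcal P_n$. With $T\ge324M^3m/\eps^2$ and $\eta=1/(9\lambda\sqrt{MmT})$, the output of Algorithm \ref{alg} is $2\eps$-accurate in expectation.
\end{corollary}
\begin{proof}
The vector $(g_vB_\alpha(\theta))$ is an unbiased subgradient of the expected cost, which is convex in $u$. By \eqref{eq:total} we have $\|g\|_2\le9M\lambda$, so the second moment of this vector is at most $G^2=81M^2\lambda^2m$. The coefficient vector of the rule in Theorem \ref{thm:upper} has squared norm at most $M$. By the standard bound for averaged stochastic subgradient descent \cite{NJLS}, the expected cost of the output exceeds the cost of that rule by at most
\[
\frac{M}{2\eta T}+\frac{\eta G^2}2=G\sqrt{M/T}\le\frac{\eps\lambda}2\le\eps\,\E_\pi f^*.\qedhere
\]
\end{proof}

\subsection{Optimality of the Basis}
The lower bound starts from a network that computes a parity. Write $\theta^S=\prod_{i\in S}\theta_i$. Call $k$ \emph{admissible} if $k=1$, or if $\nu$ is Rademacher and $k$ is a power of two.

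\begin{lemma}\label{lem:parity}
Let $k=|S|$ be admissible and $\sigma\in\{-1,1\}$. There is a series-parallel network $\mathcal G(S,\sigma)$ with $k^2$ edges whose minimum cut value is $k+1-\sigma\theta^S$ on the support of $\pi$.
\end{lemma}
\begin{proof}
For $k=1$ take one edge of capacity $2-\sigma\theta^S$. Otherwise split $S$ into halves $S'$ and $S''$. Put $\mathcal G(S',1)$ in parallel with $\mathcal G(S'',\sigma)$, put $\mathcal G(S',-1)$ in parallel with $\mathcal G(S'',-\sigma)$, and join the two results in series. The minimum cut value is
\[
k+2-|\theta^{S'}+\sigma\theta^{S''}|=k+1-\sigma\theta^S.\qedhere
\]
\end{proof}

This network also shows why Theorem \ref{thm:upper} concerns the cost and not the minimiser. At the vertex $v$ of the last series join, $\E[x_v^*(\theta^{S'}+\sigma\theta^{S''})]=-1/2$ however ties are broken. So $x_v^*$ has $L^2_\pi$ distance more than $1/3$ from $\mathcal P_n$ whenever $n<k/2=\sqrt M/2$.

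Placing many of these networks in parallel and then in series gives the next bound. The proof is in Appendix \ref{app:free}.

\begin{lemma}\label{lem:lower}
Let $\tau=\frac12\E|\theta_1|$. There are $c,C>0$, depending only on $\nu$, such that the following holds. If $k$ is admissible, $M\ge\max(C,k^4)$, $d\ge Ck\log M$ and $\eps\le\tau/(24k)$, then
\[
\log\mfree(M,d,\eps)\ge c\,k\log M\cdot\log\frac d{k\log M}.
\]
\end{lemma}

\begin{theorem}\label{thm:free}
Let $\nu$ be Rademacher and $\ell=\eps^{-1}\log M$. There are absolute constants $c,C>0$ such that, for $\eps\le c$, $M\ge\eps^{-4}$ and $d\ge C\ell$,
\[
(d/\ell)^{c\ell}\le\mfree(M,d,\eps)\le(d/\ell)^{C\ell}.
\]
For the other laws $\nu$ and each fixed $\eps\le\tau/24$, the same bounds hold for $M\ge C$ and $d\ge C\ell$, with $c$ and $C$ depending on $\nu$ and $\eps$.
\end{theorem}
\begin{proof}
Theorem \ref{thm:upper} applies with some $n$ satisfying $\ell\le n=O(\ell)$. Then $\binom{d+n}{n}\le(e(1+d/\ell))^n$ gives the upper bound. For the lower bound apply Lemma \ref{lem:lower}. In the Rademacher case take $k$ to be the largest power of two not exceeding $1/(48\eps)$, and otherwise take $k=1$.
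\end{proof}

Taking $d$ of order $\ell$ shows that the degree in Theorem \ref{thm:upper} also has the optimal order in these ranges.

\section{A special class -- paths with the box constraint}
We now restore the box. The hard instances are Example \ref{ex:path} and its reflections, which are the paths with capacities
\begin{equation}\label{eq:paths}
w_j^\sigma(\theta)=1-\frac{Z_j}{2r},\qquad Z_j=\sum_{l=1}^r\sigma_{jl}\theta_{jl},\qquad j=1,\dots,M,
\end{equation}
for $\sigma\in\{-1,1\}^d$. Any parameters beyond the first $Mr$ are unused. Our bound allows the box to be enlarged to $[-R,R]$.

\subsection{A lower bound for every basis}
\begin{theorem}\label{thm:box}
For every $\gamma\in(0,1/2)$ there are $\eps>0$ and $C$, depending only on $\gamma$ and $\nu$, such that for each $M\ge C$ the following holds with some $r\le C\log M$. Let $d\ge Mr$ and $1\le R\le M$. Suppose that each path \eqref{eq:paths} has an $\eps$-accurate rule in $U$ with $|x_v|\le R$ almost surely for all $v$. Then
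\[
\log_2\dim U\ge\frac18\sqrt{\frac{M^{1-\gamma}}R}-2\log_2(2M).
\]
In particular, $\dim U\ge\exp(M^{1/2-\gamma})$ when $R=1$, and so
\[
\mboxed(M,d,\eps)\ge\exp(M^{1/2-\gamma}).
\]
\end{theorem}

The proof is in Appendix \ref{app:box}, and has three stages.
\begin{enumerate}
\item An accurate rule must place most of its drop on unusually cheap edges, which are rare. The mean drop along some subpath is therefore very sensitive to the frequency of cheap edges.
\item The box keeps this mean drop bounded even when cheap edges are made common. Such values of $\theta$ have negligible probability under $\pi$, and an unconstrained rule is free to be large there.
\item If $\dim U$ is small, the mean drop is close to a low-degree polynomial in the frequency. A bounded polynomial of low degree cannot be so sensitive.
\end{enumerate}

Clipping preserves piecewise constant functions and does not increase $f$. The bound with $R=1$ therefore applies to piecewise constant bases on any partition fixed in advance. The dependence on $R$ shows that in any space of quasi-polynomial dimension, accurate rules for some of these paths must leave the box by at least $M^{1-\gamma-o(1)}$.

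Adapting a sparse chaos expansion to the instance does not help either.

\begin{corollary}\label{cor:sparse}
Take $\gamma,\eps,M,r$ as in Theorem \ref{thm:box}, and $d=Mr$. A boxed $\eps$-accurate rule for the single network of Example \ref{ex:path} uses at least $\exp(M^{1/2-\gamma})$ of the polynomials $B_\alpha$. Its total degree is at least $M^{1/2-\gamma}/\log(d+1)$.
\end{corollary}
\begin{proof}
Let $U$ be spanned by the $B_\alpha$ that occur in the rule $x$, and write $\sigma\theta$ for the coordinatewise product. As $\nu$ is symmetric, $B_\alpha(\sigma\theta)=\pm B_\alpha(\theta)$. Hence $x(\sigma\theta)$ is a boxed rule in $U$, and it is $\eps$-accurate for $w^\sigma$. Apply Theorem \ref{thm:box}, and use $\dim\mathcal P_n\le(d+1)^n$ for the degree.
\end{proof}

\subsection{Sharpness of the exponent}
The following upper bounds are also proved in Appendix \ref{app:box}.

\begin{theorem}\label{thm:boxupper}
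Every path with at most $M$ edges has a boxed $\eps$-accurate rule of total degree $O(\sqrt M\,\eps^{-2}\log^2(M/\eps))$. Every network with at most $M$ edges has one of total degree $O(M\eps^{-2}\log(M/\eps))$.
\end{theorem}

For fixed $\eps$ and $d$ polynomial in $M$, a space of dimension $\exp(M^{1/2+o(1)})$ therefore serves all paths. The exponent $1/2$ in Theorem \ref{thm:box} and Corollary \ref{cor:sparse} is best possible for this class.

\section{Conclusion}
We have compared chaos expansions for uncertain minimum cuts with and without the box constraint. Without it, logarithmic degree suffices on every network, and the total-degree basis has the optimal size up to a constant in the exponent. With it, no basis of size below $\exp(M^{1/2-\gamma})$ reaches a suitable constant accuracy, even on paths. When there are many parameters, feasibility is better restored by rounding after the expansion has been evaluated.

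Two questions remain open. On general graphs, with $d$ polynomial in $M$, we have placed the exponent of $M$ in $\log\mboxed$ only between $1/2$ and $1$. For continuous laws we have the sharp dependence of $\log\mfree$ on $M$ and $d$, but not on $\eps$.

\appendix
\section{Proofs without the Box Constraint}\label{app:free}
In both appendices we write $\theta_i=\xi_i|\theta_i|$. The sign vector $\xi$ is uniform on $\{-1,1\}^d$ and independent of $|\theta|=(|\theta_i|)_i$.

\subsection{Proof for Lemma \ref{lem:lower}}
\begin{proof}
Choose $\kappa\in(0,1)$ with $\kappa\log(e/\kappa)\le\tau^2/16$, and set
\[
r=\lfloor\tfrac16\log_2M\rfloor,\qquad K=4^r,\qquad\Lambda=\Big(\frac d{rk}\Big)^{\kappa rk}.
\]
Taking $C\ge2^{16/\kappa}$ ensures $\Lambda\ge2^{16r}$. Suppose that a space $U$ of dimension $m\le\Lambda^{1/6}$ contains an $\eps$-accurate rule for every network with at most $M$ edges. We derive a contradiction when $r$ is large in terms of $\nu$, which proves the lemma.

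\medskip\noindent\emph{Step 1: a basis of $U$.}
By Auerbach's lemma for the $L^1_\pi$ norm, $U$ has a basis $b_1,\dots,b_m$ with $\E_\pi|b_i|=1$, in which every coefficient of every $p\in U$ is at most $\E_\pi|p|$ in absolute value. The event $\Omega=\{\sum_i|b_i|\le2m\}$ has $\pi(\Omega)\ge1/2$. The functions $\tilde b_i=\one_\Omega b_i$ satisfy $\E_\pi\tilde b_i^2\le2m$.

\medskip\noindent\emph{Step 2: a random network.}
For each $j\le K$, choose a uniformly random sequence $S_{j1},\dots,S_{jr}$ of disjoint $k$-subsets of $\{1,\dots,d\}$. Choose independent uniform signs $\sigma_{jl}$. Let block $j$ consist of the $r$ networks $\mathcal G(S_{jl},\sigma_{jl})$ in parallel, and join the blocks in series. There are $Krk^2\le8^rk^2\le M$ edges. With $a_{jl}=|\theta^{S_{jl}}|$ and $y_{jl}=\sigma_{jl}\xi^{S_{jl}}$, Lemma \ref{lem:parity} gives
\[
W_j=r(k+1)-Z_j\in[rk,3rk],\qquad Z_j=\sum_{l=1}^ra_{jl}y_{jl}.
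\]

Let $Y_1=\pi(\max_jZ_j<\tau r)$, which depends on the network. When the network and $\theta$ are both random, the $y_{jl}$ are independent uniform signs, independent of all the $a_{jl}$. With probability at least $1-e^{-2^r}$, some block has $y_{j1}=\dots=y_{jr}=1$. For the first such block, $Z_j$ is a sum of $r$ independent variables in $[0,1]$. These have mean $2\tau$, because $k$ is admissible. Hoeffding's inequality gives
\[
\E Y_1\le e^{-2^r}+e^{-2\tau^2r}.
\]

\medskip\noindent\emph{Step 3: $U$ is almost uncorrelated with the cheap blocks.}
Let $\psi_j=\one\{Z_j>\tau r/2\}$, and expand it in the signs $y_j$:
\[
\psi_j=\sum_{I\subseteq\{1,\dots,r\}}\hat\psi_j(I)\,y_j^I .
\]
The coefficients depend only on $a_{j1},\dots,a_{jr}$. By Hoeffding's inequality, $|\hat\psi_j(I)|\le\hat\psi_j(\emptyset)\le e^{-\tau^2r/8}$. Split the sum into $\psi_j^{\rm lo}$, with the terms $|I|\le\kappa r$, and $\psi_j^{\rm hi}$, with the rest. There are at most $(e/\kappa)^{\kappa r}\le e^{\tau^2r/16}$ low terms, so
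\begin{equation}\label{eq:lo}
|\psi_j^{\rm lo}|\le e^{-\tau^2r/16}.
\end{equation}

For the high part, expand $\tilde b_i=\sum_S\hat b_i(S)\xi^S$ with coefficients depending on $|\theta|$. Then $\sum_S\E_\pi\hat b_i(S)^2\le2m$. Writing $S_{jI}=\bigcup_{l\in I}S_{jl}$, we have
\[
\E_\pi[\tilde b_i\psi_j^{\rm hi}]=\sum_{|I|>\kappa r}\sigma_j^I\,\E_\pi\big[\hat\psi_j(I)\,\hat b_i(S_{jI})\big].
\]
The $\sigma_j^I$ are orthonormal and $|\hat\psi_j(I)|\le1$. So the mean square of this expression over $\sigma$ is at most $\sum_{|I|>\kappa r}\E_\pi\hat b_i(S_{jI})^2$. For each such $I$, the set $S_{jI}$ is uniform among
\[
\binom d{k|I|}\ge\Big(\frac d{rk}\Big)^{k|I|}\ge\Lambda
\]
possibilities. The mean square over the whole random network is thus at most $2^r\cdot2m/\Lambda$. Consequently $Y_2=\sum_{i,j}|\E_\pi[\tilde b_i\psi_j^{\rm hi}]|$ satisfies
\[
\E Y_2\le Km\sqrt{2^{r+1}m/\Lambda}\le8^r\Lambda^{-1/4}\le2^{-r}.
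\]

\medskip\noindent\emph{Step 4: the contradiction.}
Fix a network for which $Y_1+Y_2$ is at most its mean. Take an $\eps$-accurate rule for it in $U$, with drops $p_j\in U$. Since $W_j\in[rk,3rk]$, Lemma \ref{lem:series} gives $\sum_j\E_\pi|p_j|\le3(1+\eps)\le6$. The same lemma with $\omega=r(k+1)-\tau r$ and $\Delta=\tau r/2$ gives
\[
1-\sum_jp_j\psi_j=\sum_jp_j(1-\psi_j)\le\one\{\max_jZ_j<\tau r\}+\frac{2(f-f^*)}{\tau r}.
\]
Integrate over $\Omega$. The right side contributes at most $Y_1+6\eps k/\tau\le Y_1+1/4$. On the left, use \eqref{eq:lo} for the low part, and expand $p_j$ in the basis $b_i$ for the high part. This gives
\[
\E_\pi[\one_\Omega p_j\psi_j]\le\big(e^{-\tau^2r/16}+Y_2\big)\,\E_\pi|p_j|.
\]
Therefore $\frac12-6(e^{-\tau^2r/16}+Y_2)\le Y_1+\frac14$, which is false for large $r$.
\end{proof}

\section{Proofs with the Box Constraint}\label{app:box}
\subsection{Proof for Theorem \ref{thm:box}}
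We use two classical results. Markov's inequality for polynomials says that if $h$ has degree at most $n$ and $|h|\le A$ on an interval of length $L$, then $|h'|\le2An^2/L$ on that interval. Cram\'er's theorem \cite{DZ} says that for $0<a<1$,
\[
\Pr(\theta_1+\dots+\theta_r\ge ar)=e^{-(H(a)+o(1))r}\qquad(r\to\infty),
\]
where $H$ is the Legendre transform of $z\mapsto\log\E e^{z\theta_1}$. With $\mu=\E\theta_1^2$, the latter function is $\mu z^2/2+O(z^4)$. Hence $H(a)\sim a^2/(2\mu)$ as $a\to0$.

\begin{proof}
Choose $\delta\in(0,1)$ with $\big(\frac{1-\delta}{1+\delta}\big)^2\ge1-\gamma/2$. Then choose $a\in(0,1)$ so small that $J=(1+\delta)a^2/(2\mu)$ satisfies $H(a)<J\le\frac23\delta^2\mu^2$. Set
\[
\eps=\frac{\delta a}{24},\qquad r=\Big\lceil\frac{\log M}J\Big\rceil,\qquad q=M^{\gamma/2-1}.
\]
Throughout, $M$ is large in terms of $\gamma$ and $\nu$, and $m=\dim U$ is finite. For each $\sigma$ fix a rule as in the theorem, with drops $p_j=p_j^\sigma(\theta)$. We take $\sigma$ uniform and independent of $\theta$, and $\E$ averages over both.

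\medskip\noindent\emph{Step 1: the drops sit on rare edges.}
Define
\[
A_j=\Big\{Z_j>(1-\delta)ar,\ \ \sum_l\theta_{jl}^2\le(1+\delta)\mu r\Big\},\qquad q_j=\Pr\big(A_j\bigm||\theta|\big).
\]
Given $|\theta|$, these events depend on disjoint blocks of the signs $\sigma_i\xi_i$, and so are independent. Hoeffding's inequality for weighted sums of signs gives
\[
q_j\le\exp\Big(-\frac{(1-\delta)^2a^2r}{2(1+\delta)\mu}\Big)\le e^{-(1-\gamma/2)Jr}\le q.
\]
Hoeffding's inequality also gives
\[
\Pr\Big(\sum_l\theta_{jl}^2>(1+\delta)\mu r\Big)\le e^{-2\delta^2\mu^2r}\le M^{-3}.
\]
Since $H(a)<J$, we have $M\Pr(Z_1\ge ar)\to\infty$. The $Z_j$ are independent, so $\Pr(\max_jZ_j<ar)\to0$.

Apply Lemma \ref{lem:series} with $\omega=1-a/2$ and $\Delta=\delta a/2$. The condition $W_j\ge\omega+\Delta$ then reads $Z_j\le(1-\delta)ar$. Using $1/2\le f^*\le3/2$ and $|p_j|\le2R$, we find
\begin{equation}\label{eq:rare}
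\sum_j\E\big[|p_j|\one_{A_j^c}\big]\le\Pr(\max_jZ_j<ar)+\frac{3\eps}{\delta a}+\frac{2R}{M^2}\le\frac14.
\end{equation}

\medskip\noindent\emph{Step 2: changing the frequency of these edges.}
Put
\[
Q_j=\frac{\one_{A_j}-q_j}{q(1-q_j)}.
\]
Then $-2\le Q_j\le1/q$ and $1-qQ_j=\one_{A_j^c}/(1-q_j)$. Given $|\theta|$, the $Q_j$ are independent, have mean zero, and have mean absolute value $2q_j/q\le2$.

Split the path into at most $3qM$ subpaths $I$, each with at most $1/(2q)$ edges. The total drop $p_I=\sum_{j\in I}p_j$ is a difference of two coordinates of the rule. Hence $p_I^\sigma\in U$ and $|p_I|\le2R$ almost surely. Define the polynomial
\[
h_I(\zeta)=\E\Big[p_I\prod_{j\in I}(1+\zeta Q_j)\Big].
\]
For $-q\le\zeta\le1/2$ the product is non-negative with mean one, so
\begin{equation}\label{eq:bounded}
|h_I(\zeta)|\le2R\qquad(-q\le\zeta\le1/2).
\end{equation}
We have $\sum_Ih_I(0)=1$. Since $(1-q)^{|I|}\ge1/2$, we also have
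\[
|h_I(-q)|\le2\sum_{j\in I}\E\big[|p_j|\one_{A_j^c}\big].
\]
By \eqref{eq:rare}, these bounds sum over $I$ to at most $1/2$. Hence for some subpath $I$, which we now fix, $h=h_I$ satisfies
\begin{equation}\label{eq:steep}
h(0)-h(-q)\ge\frac1{6qM}.
\end{equation}

\medskip\noindent\emph{Step 3: the dimension bounds the coefficients of $h$.}
Condition on $|\theta|$, outside a null set. Consider the matrix with rows indexed by $\sigma$, columns indexed by $\xi$, and entries $2^{-d}p_I^\sigma(\xi|\theta|)$. It has rank at most $m$ and Frobenius norm at most $2R$, so its trace norm is at most $2R\sqrt m$. Conjugating by the orthogonal Walsh--Hadamard matrix preserves the trace norm, and gives the matrix
\[
\hat p(S,S')=\E_{\sigma,\xi}\big[p_I\,\sigma^S\xi^{S'}\big].
\]
The absolute diagonal entries of a matrix sum to at most its trace norm. Thus $\sum_S|\hat p(S,S)|\le2R\sqrt m$.

Each $Q_j$ is a function of the signs $\sigma_i\xi_i$ in block $j$. Its Walsh expansion has no constant term, and its coefficients have absolute value at most $2$. If $k(S)$ denotes the number of blocks that $S$ meets, it follows that
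\[
\prod_{j\in I}(1+\zeta Q_j)=\sum_Sb_S\,\zeta^{k(S)}\sigma^S\xi^S,\qquad|b_S|\le2^{k(S)}.
\]
Multiply by $p_I$ and average, first over $\sigma,\xi$ and then over $|\theta|$. Writing $h(\zeta)=\sum_kh_k\zeta^k$, we obtain
\begin{equation}\label{eq:coeff}
\sum_k2^{-k}|h_k|\le2R\sqrt m.
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Let $n=\lceil\log_2(\sqrt m/q)\rceil$, and let $\tilde h$ consist of the terms of $h$ of degree at most $n$. By \eqref{eq:coeff}, $|h-\tilde h|\le2^{-n}\cdot2R\sqrt m\le2Rq$ on $[-1/4,1/4]$. By \eqref{eq:bounded}, $|\tilde h|\le4R$ on $[-q,1/4]$, and Markov's inequality gives $|\tilde h'|\le32Rn^2$ there. Together with \eqref{eq:steep},
\[
\frac1{6qM}\le32Rn^2q+4Rq\le36Rn^2q.
\]
Hence $n^2\ge M^{1-\gamma}/(216R)$. Since $n\le\frac12\log_2m+\log_2(2M)$ and $2/\sqrt{216}>1/8$, the main bound follows. For $R=1$ and large $M$ it implies $m\ge\exp(M^{1/2-\gamma})$.
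\end{proof}

\subsection{Proof for Theorem \ref{thm:boxupper}}
We use quantum query algorithms only as a source of bounded polynomials. A least entry of a table of size $M$ can be found with probability at least $1/2$ using $O(\sqrt M)$ quantum queries \cite{DH}. If a quantum algorithm makes $Q$ queries to a string of bits, the probability of each of its outputs is a multilinear polynomial of degree at most $2Q$ in those bits \cite{BBCMW}.

\begin{proof}
Contract edges as in Section \ref{sec:alg}, so that \eqref{eq:total} holds. Given $\theta$, draw $D$ independent bits for each edge $e$, each with mean $w_e(\theta)/\bar w_e-1/2\in[0,1]$. Let $\hat w_e$ be $\bar w_e$ times the sum of $1/2$ and the average of these bits. By Hoeffding's inequality, some $D=O(\eps^{-2}\log(M/\eps))$ ensures that $|\hat w_e-w_e|\le\eps w_e/5$ for all $e$, except with probability $\eps/(36M)$. When this holds, a minimum cut for $\hat w$ has true capacity at most $(1+\eps/2)f^*$.

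Consider any procedure that queries the bits, always returns an $s,t$-cut, and returns a minimum cut for $\hat w$ except with probability $\eps/(36M)$. By \eqref{eq:total}, the expected true capacity of its cut is at most
\[
\Big(1+\frac\eps2+9M\cdot\frac{\eps}{18M}\Big)f^*=(1+\eps)f^*.
\]
Let $x_v(\theta)$ be the probability that $v$ is placed on the source side. This rule is boxed, and by convexity of $f$ it is $\eps$-accurate. Suppose that the probability given the bits is a multilinear polynomial of degree $n$. The bits are independent with means affine in $\theta$, so $x_v\in\mathcal P_n$.

Reading all the bits gives $n\le MD$, which proves the claim for general networks. On a path, a minimum cut is a least entry of the table $(\hat w_e)$, and one query to this table costs $O(D)$ queries to the bits. Run the algorithm of \cite{DH} $O(\log(M/\eps))$ times and keep the best edge. This gives $n=O(\sqrt M\,D\log(M/\eps))$, as required.
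\end{proof}

\end{document}
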